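# Point-Identification Under Generic Latent Shift: Every Proxy Whose Rank Exceeds the Dimension of the Shift Suffices

Claude

*Autonomous unpublished manuscript*

## Abstract

Proxy methods for latent shift rely on a proxy that is complete for the confounder, or on a bridge function. A coarse proxy for a continuous confounder usually provides neither. We show that when the target and the sources come from a common population of environments, identification is governed by the dimension $d$ of that population, however large the latent space is. For a generic $d$-parameter family of environments, *every* proxy with $d+2$ linearly independent conditional distributions identifies the full joint law of almost every target. This holds even if the proxy is chosen adversarially after the family. The threshold is exact for families without boundary: below it, almost every target is unidentified unless a bridge exists. We also prove a quantitative version, again uniform over proxies, for smooth families perturbed by arbitrarily small random effects. In that model, for $d\ge2$ and proxy rank $m>d$, the minimax squared error with $B$ queries is $B^{-\kappa/d+o(1)}$, where $\kappa=\min\{2,m-d\}$. A simple active procedure attains it. The best rate for an allocation fixed in advance is $B^{-\kappa/(d+2)+o(1)}$.

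## 1 Introduction

In unsupervised domain adaptation, a predictor for an unlabeled target environment must be learned from labeled source environments. Under latent shift, the environments differ in the distribution of an unobserved confounder $U$ that affects both the covariates $X$ and the outcome $Y$ (Alabdulmohsin et al., 2023). A proxy $W$ for $U$ is then used to infer how the predictor has changed.

Existing guarantees require the proxy to resolve the confounder, or at least its effect on the outcome. Tsai et al. (2024) assume completeness and a bridge function. Their multi-domain result is established for discrete $U$, and for continuous $U$ they leave open how the error decreases with the number of domains. Rahiminasab et al. (2026) allow imperfect proxies, which cannot separate values of $U$ within a *latent equivalent class* (LEC). Under a cross-domain rank condition, they show that all bridge functions give the same extrapolation. That extrapolation is the target predictor only if the bridge equation also holds in the target, which generally fails when the outcome varies within an LEC.

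Human feedback is typically of this kind: it takes a few values, while the confounder takes a continuum. It is also costly. We therefore ask which proxies identify the predictor when there is no bridge, and how many queries they need. Our contributions are as follows.

- **A sharp rank condition with no exceptional proxies.** For a generic $d$-parameter family of environments, every proxy of rank $m>d$ identifies almost every target. If $m<d$, or $m=d$ and the family has no boundary, identification requires a bridge (Theorem 1). The condition $m>d$ can be read from unlabeled source distributions (Corollary 1).
- **Stability, uniformly over proxies.** After a small random perturbation of any smooth family, matching the proxy distribution to accuracy $\varepsilon$ determines the latent distribution with mean squared error $\varepsilon^{\min\{2,d,m-d\}-o(1)}$ (Theorem 2).
- **Optimal active querying.** In the same model we determine the minimax exponents in the number of sources and in the query budget, for both active and passive learners (Theorem 3).

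## 2 Problem formulation

Let $\mathcal U$ be a standard Borel space with a reference probability measure $\lambda$. Let $\mathcal D\subset L^1(\lambda)$ be the set of probability densities. A *family* is a continuous map $\theta\mapsto p_\theta$ from a compact metric space $\Theta$ to $\mathcal D$. Let $\Pi$ be a probability measure on $\Theta$ with full support.

**Assumption 1 (Latent shift with exchangeable environments).** The target parameter $\theta_0$ and the source parameters $\theta_1,\theta_2,\dots$ are independent draws from $\Pi$. In environment $z$, the confounder has density $p_{\theta_z}$. The mechanism $P(X,W,Y\mid U)$ is the same in all environments, and $|Y|\le1$.

The learner does not know the family, the parameters or the mechanism. We need no conditional independence among $X$, $W$ and $Y$. Write $P_\theta$ for the law of $(X,W,Y)$ under $p_\theta$, and call its $(X,W)$-marginal the *unlabeled law*.

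**Problem:** Determine the predictor $\mathbb E_{\theta_0}[Y\mid X]$ from the source laws and the unlabeled target law.

Almost surely, the closure of the source laws in total variation is $\{P_\theta:\theta\in\Theta\}$. The following set is therefore a function of observable distributions.

**Definition 1 (Identified set).** The identified set at $\theta_0$ consists of the predictors $\mathbb E_\theta[Y\mid X]$ for all $\theta$ with the same unlabeled law as $\theta_0$. The target is *point-identified* if this set is a singleton.

The set is sharp, because any such $\theta$ would produce the same observations if it were the target.

**Learning setup:** A query draws one observation from a chosen environment. Source observations include $Y$, and target observations do not. The learner has a total budget of $B$ queries.

> **Motivating example: identification without a bridge.** In Dataset 2 of Rahiminasab et al. (2026), $U\sim\mathrm{Beta}(a,b)$, $X$ is independent of $U$, and $Y=U^3X$. The proxy is a randomly corrupted index of which of $K$ intervals contains $U$. Since $u^3$ is not constant on the intervals, no bridge is valid for all environments.
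>
> Nevertheless, for $K\ge3$ the law of $W$ determines $(a,b)$. Two Beta densities with equal interval masses must meet inside each interval. Their log-ratio $c_0+c_1\log u+c_2\log(1-u)$ has at most two zeros unless it vanishes identically. So the predictor is a *nonlinear* function of the proxy law.
>
> By contrast, the much richer proxy $\cos(2\pi U)+\text{noise}$ confuses $\mathrm{Beta}(a,b)$ with $\mathrm{Beta}(b,a)$. We show that one arbitrarily small perturbation of the family repairs all sufficiently rich proxies at once.

## 3 Notation and Background

**Notation:** We write $|\cdot|$ for the maximum norm and $1$ for the constant density. For $b\in L^\infty(\lambda)^j$, put
$$\langle b,p\rangle=\int bp\,d\lambda,\qquad \Phi_b(\theta)=\langle b,p_\theta\rangle\in\mathbb R^j .$$
Call $b$ *nondegenerate* if $1,b_1,\dots,b_j$ are linearly independent.

Fix a sequence $e_1,e_2,\dots$ in $\mathcal D$. For $t\in\mathbb N$, let $\mathcal K^j_t$ be the set of $b$ with $\|b\|_\infty\le1$ such that some $j$ of the vectors $\langle b,e_l-1\rangle$, $l\le t$, have determinant at least $1/t$ in absolute value. This set is weak\* compact and metrizable.

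If $(e_l)$ is dense in $\mathcal D$, every nondegenerate $b$ with $\|b\|_\infty\le1$ lies in some $\mathcal K^j_t$. Otherwise a nontrivial combination of the $b_i$ would have the same integral against every density, and would be constant.

We use three classical facts.

- **Transversality** (Guillemin & Pollack, 1974). Let $\mathcal P$ be a finite-dimensional vector space, $M$ a manifold, and $F:\mathcal P\times M\to\mathbb R^n$ smooth. Suppose $F(\cdot,y)$ is linear and onto for each $y$. Then for almost every $x$, the zero set of $F(x,\cdot)$ is empty or a submanifold of codimension $n$.
- **Sard's theorem and parity** (Hirsch, 1976). The critical values of a $C^1$ map from a $d$-manifold to $\mathbb R^d$ form a null set. If the manifold is compact without boundary, every regular value has an even number of preimages.
- **Metric entropy** (Kolmogorov & Tikhomirov, 1959). A bounded subset of $C^s([0,1]^d)$ has a uniform $\varepsilon$-cover of log-cardinality $O(\varepsilon^{-d/s})$.

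## 4 Point-identification of predictor

### 4.1 Imperfect proxies and their rank

**Definition 2 (Rank and bridge).** Let $\mathcal H\subset L^\infty(\lambda)$ be the span of the functions $u\mapsto P((X,W)\in E\mid U=u)$ over measurable sets $E$. The *rank* of the mechanism is $m=\dim\mathcal H-1$, which may be infinite. A *bridge exists* if
$$f_E(u)=\mathbb E[Y1\{X\in E\}\mid U=u]$$
belongs to $\mathcal H$ for every measurable $E$.

Ignoring $\lambda$-null sets, $m+1$ is at least the number of LECs with linearly independent proxy distributions. Equality holds when $X$ is independent of $(U,W)$. Informative covariates can only increase $m$.

For finite $m$, an integrable bridge function in the usual sense, $\mathbb E[Y-h(X,W)\mid X,U]=0$, gives a bridge in the sense of Definition 2.

### 4.2 Theoretical results

In this subsection, $\Theta$ is either $[0,1]^d$ or a compact smooth $d$-manifold without boundary, with $d\ge1$, and $\Pi$ has a positive density. Fix $1\le r\le\infty$. Let $\mathcal F$ be the complete metric space of families that are $C^r$ as maps into $L^1(\lambda)$. A subset is *residual* if it contains a countable intersection of dense open sets. Residual sets are dense.

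**Theorem 1 (Rank threshold for all proxies).** There is a residual set of families in $\mathcal F$ for which the following statements hold simultaneously for all mechanisms $P(X,W,Y\mid U)$.

1. If $m>d$, almost every $\theta_0$ is the only parameter with its unlabeled law. Its predictor and its full law $P_{\theta_0}$ are point-identified.
2. Suppose that $m<d$, or that $m=d$ and $\Theta$ has no boundary. If a bridge exists, every target is point-identified. Otherwise almost every target fails to be point-identified.
3. If $m=d$, the identified set is finite for almost every target.

If $\mathcal U$ is finite, these statements also hold for Lebesgue-almost every polynomial family of each sufficiently large degree.

Thus, for a generic family without boundary, **almost every target is point-identified if and only if $m>d$ or a bridge exists**. Bridge methods cover the second alternative. The first places no restriction on the latent space or on how the outcome depends on it.

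The order of the quantifiers matters. The family is fixed first, and the proxy then ranges over an infinite-dimensional set. Binned, periodic and symmetric proxies are all covered.

*Proof sketch.* Suppose first that $\mathcal U$ is finite and $m=d+1$. One coincidence $\Phi_b(\theta)=\Phi_b(\theta')$ leaves $d-1$ free parameters. For a generic family, $N$ coincidences under a common, freely chosen proxy leave $(d-1)N+O(1)$. A proxy that fails on a set of positive measure would require $dN$, which is impossible for large $N$. Weak\* compactness extends this to arbitrary $\mathcal U$. For the converse, we apply the same result to the proxy augmented by an outcome function. See Appendices A.1 and A.2.

**Corollary 1 (A label-free criterion).** For the families of Theorem 1, let $\mathcal C$ be the closure of the unlabeled source laws. Then $m$ is the affine dimension of $\mathcal C$. Moreover, $m>d$ if and only if $\mathcal C$ has empty interior in its affine hull.

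Informally, identification is guaranteed when the proxy distributions of the environments lie on a curved, lower-dimensional set.

## 5 Active learning with imperfect proxies

### 5.1 Stability uniformly over proxies

For rates we use an explicit random model in place of topological genericity. Let $q:[0,1]^d\to\mathcal D$ be any $C^\infty$ family, such as the Beta family on a square of parameters. We add nested random effects, one for each dyadic cube.

Let $\Theta=(\{0,1\}^d)^{\mathbb N}$ with the uniform measure $\Pi$. Write $\theta|j$ for the first $j$ digits of $\theta$, and $\bar\theta\in[0,1]^d$ for the point with binary expansion $\theta$. Put $\rho(\theta,\theta')=2^{-i}$, where $i$ is the length of the longest common prefix.

**Definition 3 (Random-effects family).** Fix $\sigma\in(0,1)$, arbitrarily small. Take independent uniform variables $\xi_{v,l}\in[0,1]$, indexed by finite words $v$ and integers $l\ge1$. Set
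$$\nu_v=1+\sum_{l\ge1}2^{-l}\xi_{v,l}(e_l-1),\qquad p_\theta=(1-\sigma)q_{\bar\theta}+\sigma\sum_{j\ge1}2^{-j}\nu_{\theta|j}.$$

These are probability densities, and $\|p_\theta-p_{\theta'}\|_1\le L\rho(\theta,\theta')$ for a nonrandom $L\ge1$. Define the *ambiguity radius*
$$R_{b,\varepsilon}(\theta)=\max\{\rho(\theta,\theta'):|\Phi_b(\theta')-\Phi_b(\theta)|\le\varepsilon\}.$$

**Theorem 2 (Uniform stability).** Fix integers $m>d$ and $t$, and let $\kappa=\min\{2,d,m-d\}$. There is a nonrandom function $\omega(\varepsilon)=\varepsilon^{-o(1)}$, with $\omega\ge1$, such that the following holds. For each $\varepsilon=2^{-J}$, with probability at least $1-\varepsilon^2$, every $b\in\mathcal K^m_t$ satisfies
$$\sup_y\Pi\{\theta:|\Phi_b(\theta)-y|\le s\}\le\omega(\varepsilon)s^d\quad\text{for all }s\ge\varepsilon,\tag{1}$$
$$\int R_{b,\varepsilon}^2\,d\Pi\le\omega(\varepsilon)\,\varepsilon^\kappa.\tag{2}$$
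If $(e_l)$ is dense in $\mathcal D$, then almost surely every mechanism of rank greater than $d$ point-identifies almost every target.

*Proof sketch.* We bound high moments of the number of near-coincidences, revealing the random effects along the tree. The resulting tails are strong enough for a union bound over a net of all proxies. See Appendix A.3.

### 5.2 Acquisition rule and query complexity

The learner summarizes each observation by features $\psi(X,W)\in[0,1]^m$, for example the indicators of $m$ proxy values. Put $b(u)=\mathbb E[\psi\mid U=u]$ and $\ell=\lceil\log(2mB^2)\rceil$.

**Algorithm 1 (Sequential proxy matching).**

1. Spend $\lfloor B/2\rfloor$ queries on the target. Let $\hat\varphi_0$ be the sample mean of $\psi$.
2. Take an unused source. For $j=1,2,\dots$, draw $4^j\ell$ fresh observations from it. The source *passes test $j$* if their mean of $\psi$ is within $3\cdot2^{-j}$ of $\hat\varphi_0$. At its first failure, repeat this step with a new source.
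3. When the budget runs out, return a source $\hat z$ that has passed the most tests.

The algorithm uses no labels and does not need to know $d$. Only the returned source has to be labeled. Since $|Y|\le1$, its predictor is within $2\|p_{\theta_{\hat z}}-p_{\theta_0}\|_1$ of the target predictor in $L^1(P_{\theta_0})$.

Call a learner *passive* if the number of queries to each environment is fixed in advance.

**Theorem 3 (Minimax rates).** In the random-effects model, let $2\le d<m$, so that $\kappa=\min\{2,m-d\}$. Let $b\in\mathcal K_t^m$, where the mechanism may depend on the realized family. Expectations include the random effects.

1. Algorithm 1 satisfies $\mathbb E\|p_{\theta_{\hat z}}-p_{\theta_0}\|_1^2\le B^{-\kappa/d+o(1)}$.
2. A passive learner attains $B^{-\kappa/(d+2)+o(1)}$ for the same quantity.
3. There are $c>0$ and an instance with constant $X$, binary $Y$ and $m+1$ proxy values in which every estimator of the target predictor has mean squared error at least
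   - $cS^{-\kappa/d}$, given the exact laws of $S$ sources and the exact unlabeled target law;
   - $cB^{-\kappa/d}$, given $B$ adaptive queries;
   - $cB^{-\kappa/(d+2)}$, given $B$ passive queries.

*Proof sketch.* By (1), few sources reach the expensive tests. About $\varepsilon^{-d}$ queries therefore find a source that matches the target to accuracy $\varepsilon$, and (2) bounds the resulting error. For the lower bound, the random effects at scale $\varepsilon$ remain hidden. With probability of order $\varepsilon^{m-d}$, the target can then be confused with a distant environment. See Appendices A.4 and A.5.

For a perturbed Beta family, four linearly independent proxy distributions give identification. Five give the nearly parametric rate $B^{-1+o(1)}$, while the passive minimax rate is $B^{-1/2+o(1)}$.

## 6 Related work

**Robust predictors under latent shift.** Alabdulmohsin et al. (2023) and Prashant et al. (2025) treat a discrete confounder with a proxy of full rank. The multi-domain results of Tsai et al. (2024) and Rahiminasab et al. (2026) are the closest to ours, and both use bridges. They obtain exact identification from finitely many sources. We assume exchangeable environments and use many sources, and in return need neither completeness nor a bridge. Theorem 3 answers the convergence question of Tsai et al. within our random-effects model. The exchangeable formulation follows Blanchard et al. (2011), who predict from the unlabeled marginal. Theorem 1 says when that marginal determines the predictor.

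**Identification in proxy-based causal inference.** Bridge functions were introduced in this setting by Miao et al. (2018). Array decompositions permit proxies with fewer values than the confounder, but the required number still grows with the number of latent states (see Guo et al., 2025). Our requirement depends only on $d$.

**Generic embeddings.** The threshold $m>d$ is known for a *fixed* $d$-dimensional distribution and *almost every* measurement map (Wu & Verdú, 2010; Alberti et al., 2019; Barański et al., 2020). The scaling $\varepsilon^{m-d}$ of near-coincidences appears in Schroer et al. (1998). Those results leave an exceptional set of maps, which can contain the structured proxies used in practice. Theorems 1 and 2 have no exceptional proxies. Statements valid for all projections of a random set are known for other geometric properties (Shmerkin & Suomala, 2018).

**Proof techniques.** Lemma 1 uses multi-point transversality in the manner of Thom and Mather. The moment calculation on trees is related to Falconer (2010). Algorithm 1 follows the search strategies for bandits with infinitely many arms (Berry et al., 1997; Carpentier & Valko, 2015).

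## 7 Discussion

The results have the following limits.

- **Non-generic families.** The cosine proxy in Section 2 shows that some genericity is necessary. The constants in Theorems 2 and 3 depend on $\sigma$ and $t$, so weak perturbations and nearly degenerate proxies can be expensive.
- **The critical rank on the cube.** For $K=3$, the motivating example has $m=d=2$ and is identified. Applying the same zero count to the score shows that $\Phi_b$ is an embedding, which persists under small $C^1$ perturbations. The boundary hypothesis in Theorem 1(2) therefore cannot be removed.
- **Targets outside the population.** Nothing is claimed for a target that is not exchangeable with the sources. Even for an exchangeable target, finitely many sources give only approximate recovery in general, by Theorem 3(3).
- **Scope of the rates.** The exponents are optimal for the random-effects model without target labels. Smoother families may permit faster rates. The acquisition rule of Rahiminasab et al. (2026) does not depend on the returned proxy values. Their method also queries target labels, however, so the passive lower bound does not apply to it as a whole.

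## 8 Conclusion

For a generic population of environments, a proxy identifies the target predictor as soon as its rank exceeds the dimension of the shift, whatever the size of the confounder. When its rank is below that dimension, a bridge is necessary. Under nested random effects, sequential proxy matching attains the optimal exponent in the query budget, and passive allocation does not.

## Appendix A Proof of theorems

### A.1 Two genericity lemmas

For $1\le j\le d+1$, call a $C^1$ map $\Phi:\Theta\to\mathbb R^j$ *good* if the relevant condition below holds.

- For $j\le d$: the derivative $D\Phi$ has rank $j$ almost everywhere.
- For $j=d+1$: for almost every $\theta$, no $\theta'\ne\theta$ has $\Phi(\theta')=\Phi(\theta)$.

Let $\tilde\Theta=\mathbb R^d$ for the cube. Otherwise let $\tilde\Theta=\Theta$, embedded in a Euclidean space. Polynomials are taken in the ambient coordinates.

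**Lemma 1.** Let $k\ge1$ and $N=(d+1)k+1$. Let $\mathcal P$ be the space of polynomial maps into $\mathbb R^k$ of degree at most some fixed number that is at least $4N$. For almost every $x\in\mathcal P$, the map $Ax$ is good for every $j\le d+1$ and every $j\times k$ matrix $A$ of rank $j$.

*Proof.* By Hermite interpolation, the values and first derivatives of $x\in\mathcal P$ at any $2N$ distinct points can be prescribed freely.

*Case $j\le d$.* Let $M$ be the manifold of tuples consisting of a rank-$j$ matrix $A$, distinct points $\theta_1,\dots,\theta_N\in\tilde\Theta$, and Euclidean unit vectors $a_1,\dots,a_N\in\mathbb R^j$. In local charts, consider the $dN$ equations
$$a_i^\top A\,Dx(\theta_i)=0,\qquad i=1,\dots,N.$$
The left side is linear in $x$. It is onto because each $a_i^\top A\ne0$. By transversality, for almost every $x$ the solution set is empty or a manifold of dimension
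$$jk+N(d+j-1)-dN\le dk+(d-1)N<dN.$$
Its projection to $\tilde\Theta^N$ is therefore null.

Fix such an $x$ and any $A$, and let $E\subset\Theta$ be the set where $A\,Dx$ has rank below $j$. The projection contains every tuple of distinct points of $E$. Hence $\Pi(E)^N=0$.

*Case $j=d+1$.* Let $M$ consist of a rank-$j$ matrix $A$ and $2N$ distinct points $\theta_1,\theta_1',\dots,\theta_N,\theta_N'\in\tilde\Theta$. Consider the $(d+1)N$ equations
$$A\big(x(\theta_i)-x(\theta_i')\big)=0,\qquad i=1,\dots,N.$$
The left side is again linear and onto in $x$. For almost every $x$, the solution set is empty or a manifold of dimension
$$(d+1)k+2dN-(d+1)N<dN.$$
Its projection to $(\theta_1,\dots,\theta_N)$ is null.

Fix an $x$ with this property and with the property from the first case, and fix any $A$. Applying the first case to one row of $A$ shows that each level set of $Ax$ lies in the union of a null set and a hypersurface. By Fubini's theorem, almost every $N$-tuple therefore has distinct values under $Ax$.

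Let $E$ be the set of $\theta\in\Theta$ that share their value with another point of $\Theta$. It is a countable union of compact sets. For a tuple in $E^N$ with distinct values, choose a partner $\theta_i'$ for each $\theta_i$. The resulting $2N$ points are distinct, so the tuple lies in the null projection. Hence $\Pi(E)^N=0$. ∎

**Lemma 2.** For a residual set of $p\in\mathcal F$, the map $\Phi_b$ is good for every $j\le d+1$ and every nondegenerate $b\in L^\infty(\lambda)^j$.

*Proof.* Take $(e_l)$ dense, and fix $j$ and $t$. For $j\le d$, let $E_t(p,b)$ be the set where $D\Phi_b$ has rank below $j$. For $j=d+1$, let it be the set of $\theta$ that share their value with a point at distance at least $1/t$. Put
$$\mathcal F_{j,t}=\{p:\Pi(E_t(p,b))=0\text{ for all }b\in\mathcal K^j_t\}.$$
The classes $\mathcal K_t^j$ increase with $t$ and contain every nondegenerate $b$ up to scaling. It therefore suffices to show that each $\mathcal F_{j,t}$ is a dense $G_\delta$.

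*It is a $G_\delta$.* Give $\mathcal K_t^j$ the weak\* topology. Then $\Phi_b(\theta)$ and $D\Phi_b(\theta)$ are jointly continuous in $(p,b,\theta)$. Since $\Theta$ is compact, the set $\{(p,b,\theta):\theta\in E_t(p,b)\}$ is closed. By the reverse Fatou lemma, $\Pi(E_t(p,b))$ is upper semicontinuous in $(p,b)$. Its supremum over the compact set $\mathcal K_t^j$ is then upper semicontinuous in $p$, and the zero set of this nonnegative function is a $G_\delta$.

*It is dense.* Fix $p$ and a finite order $s\le r$. Let $T_n$ be the conditional expectations under $\lambda$ along increasing finite partitions that generate the Borel sets, with null cells discarded. These contractions converge to the identity uniformly on compact subsets of $L^1$. Hence $T_np\to p$ in $C^s$.

Also, $\langle b,T_ne_l-1\rangle\to\langle b,e_l-1\rangle$ uniformly over $\|b\|_\infty\le1$ and $l\le t$. For large $n$, the vectors $\langle b,T_ne_l-1\rangle$ therefore span $\mathbb R^j$ for every $b\in\mathcal K_t^j$.

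Fix such an $n$, and suppose the partition has $k+1$ cells. Parametrize the densities that are constant on cells by the masses $x\in\mathbb R^k$ of the first $k$ cells. On these densities, $\langle b,\cdot\rangle$ equals a constant plus $A_bx$, and $A_b$ has rank $j$ for every $b\in\mathcal K_t^j$.

Mix $T_np$ with a small multiple of $1$, so that all masses are bounded away from zero. Approximate the mass vector in $C^s$ by a polynomial, and perturb that polynomial into the full-measure set of Lemma 1. The result is a family in $\mathcal F_{j,t}$, as close to $p$ as we wish. ∎

### A.2 Proof of Theorem 1 and Corollary 1

Fix a family from Lemma 2. For finite $\mathcal U$, Lemma 1 gives the same property directly for almost every polynomial family.

*Part 1.* Choose a nondegenerate $b\in\mathcal H^{d+1}$. The unlabeled law determines $\Phi_b(\theta_0)$. Since $\Phi_b$ is good, this value determines almost every $\theta_0$.

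Now let $m\le d$, and let $1,b_1,\dots,b_m$ be a basis of $\mathcal H$. Two parameters have the same unlabeled law exactly when $\Phi_b$ agrees at them. In that case, they have the same predictor exactly when every $\Phi_{f_E}$ agrees at them.

*Part 3.* The critical points of $\Phi_b$ are null by goodness, and its critical values are null by Sard's theorem. At the other interior points $\Phi_b$ is a local diffeomorphism. Hence $\Phi_b(\theta_0)$ is a regular value for almost every $\theta_0$. Its fiber is compact and discrete, and so finite.

*Part 2.* If a bridge exists, each $\Phi_{f_E}$ is an affine function of $\Phi_b$, so every target is point-identified. Otherwise choose $f=f_E\notin\mathcal H$. Then $(b,f)$ is nondegenerate, and $\Phi_{(b,f)}$ is good.

If $m<d$, this map is a submersion at almost every interior point $\theta_0$. Its image then contains a neighborhood of $\Phi_{(b,f)}(\theta_0)$. So some $\theta$ has the same $\Phi_b$ and a different $\Phi_f$.

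If $m=d$ and $\Theta$ has no boundary, the fiber of $\Phi_b$ through almost every $\theta_0$ has even cardinality. It therefore contains some $\theta\ne\theta_0$. The good map $\Phi_{(b,f)}$ has $d+1$ components, so for almost every $\theta_0$ it follows that $\Phi_f(\theta)\ne\Phi_f(\theta_0)$. In both cases the predictors differ. ∎

*Corollary 1.* Goodness with $j=1$ shows that no nonconstant element of $\mathcal H$ has a constant mean across environments. So $\mathcal C$ has affine dimension $m$, and for finite $m$ it is affinely isomorphic to $\Phi_b(\Theta)\subset\mathbb R^m$.

If $m\le d$, this image has interior because $\Phi_b$ is somewhere a submersion. If $d<m<\infty$, it is null. If $m=\infty$, then $\mathcal C$ is a compact subset of an infinite-dimensional normed affine space and has empty interior. ∎

### A.3 Proof of Theorem 2

Constants $C,C_0$ depend only on $d,m,t,\sigma$ and $q$.

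**Step 1: a nonrandom net.** The functions $\langle b,q_{\cdot}\rangle$ with $\|b\|_\infty\le1$ are bounded in every $C^s$. Their $\varepsilon$-entropy is therefore $\varepsilon^{-o(1)}$.

For every realization of the effects, the remaining part of $\Phi_b$ is determined to within $C\varepsilon$ by the vectors $\langle b,1\rangle$ and $\langle b,e_l\rangle$, $l\le J$, rounded to precision $\varepsilon$. These take $e^{O(J^2)}$ values.

Hence there is a nonrandom $\mathcal N\subset\mathcal K_t^m$ with $\log|\mathcal N|\le\varepsilon^{-o(1)}$ such that each $b\in\mathcal K_t^m$ has some $b'\in\mathcal N$ with $\sup|\Phi_b-\Phi_{b'}|\le C\varepsilon$.

**Step 2: a conditional small-ball bound.** Fix $b\in\mathcal N$. Call the $n=\varepsilon^{-d}$ words of length $J$ *leaves*. Let $\Phi(v)$ be the value of $\Phi_b$ at the extension of $v$ by zeros. Define $\rho$ on leaves by common prefixes, so that $\rho(v,v)=\varepsilon$. For dyadic $s\in[\varepsilon,1]$, exactly $(s/\varepsilon)^d$ leaves lie within distance $s$ of a given leaf.

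For a set $\Gamma$ of leaves, let $\rho(v,\Gamma)$ be the minimum distance, with $\rho(v,\varnothing)=1$. If $y$ is any function of $\Phi|_\Gamma$, then
$$\Pr\big(|\Phi(v)-y|\le C_0\varepsilon\ \big|\ \Phi|_\Gamma\big)\le C\big(\varepsilon/\rho(v,\Gamma)\big)^m.\tag{3}$$
This is trivial if $v\in\Gamma$. Otherwise write $\rho(v,\Gamma)=2^{-i}$. No leaf in $\Gamma$ has the prefix $v|(i+1)$. So the summand $\sigma2^{-i-1}\langle b,\nu_{v|(i+1)}\rangle$ of $\Phi(v)$ is independent of $\Phi|_\Gamma$ and of the other summands. The determinant condition in $\mathcal K_t^m$ bounds the density of $\langle b,\nu_{v|(i+1)}\rangle$ by $C$. This gives (3).

**Step 3: moments of occupation counts.** Let $M_y$ count the leaves with $|\Phi(v)-y|\le C_0\varepsilon$. For an integer $N\ge1$ and $|\Gamma|<N$, summing over dyadic $s$ and using $m>d$ gives
$$\sum_v\big(\varepsilon/\rho(v,\Gamma)\big)^m\le N\sum_s(s/\varepsilon)^{d-m}\le CN.$$
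Expand $M_y^N$ as a sum over $N$-tuples of leaves. Apply (3) successively, and sum from the last leaf to the first. We obtain
$$\mathbb E M_y^N\le(CN)^N.\tag{4}$$
The same bound holds with any dyadic $s\in[\varepsilon,1]$ in place of $\varepsilon$, using shorter words as leaves.

**Step 4: moments of coincidence counts.** For dyadic $R\in(\varepsilon,1]$, let $V_R$ count the ordered pairs of leaves with $\rho(v,v')=R$ and $|\Phi(v)-\Phi(v')|\le C_0\varepsilon$. Put $\mu_R=n(\varepsilon/R)^{m-d}$.

Expand $V_R^N$ as a sum over $N$-tuples of pairs. Consider one pair $(v,v')$, and let $\Gamma$ be the set of at most $2N$ leaves in earlier pairs. Put
$$s=\min\big\{R,\ \max\{\rho(v,\Gamma),\rho(v',\Gamma)\}\big\}.$$
One member of the pair is at distance $s$ from the union of $\Gamma$ and the other member. By (3), the conditional probability of a coincidence is at most $C(\varepsilon/s)^m$. We sum this bound over pairs.

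- At most $n(R/\varepsilon)^d$ pairs have $s=R$. They contribute at most $C\mu_R$.
- For a given $s<R$, both leaves lie within $s$ of $\Gamma$. There are at most $4N^2(s/\varepsilon)^{2d}$ such pairs, and they contribute at most $CN^2(s/\varepsilon)^{2d-m}$.

Since $(R/\varepsilon)^d\le n$, we have
$$(s/\varepsilon)^{2d-m}\le\max\{1,(R/\varepsilon)^{2d-m}\}\le1+\mu_R .$$
There are at most $J$ values $s<R$. Summing from the last pair to the first gives
$$\mathbb EV_R^N\le\big(CN^2J(1+\mu_R)\big)^N.\tag{5}$$

**Step 5: the union bound.** By Markov's inequality, each count exceeds $e$ times the base in (4) or (5) with probability at most $e^{-N}$. We take a union over $b\in\mathcal N$, over $R$, over dyadic $s\in[\varepsilon,1]$, and over $y$ in an $s$-grid of $[-1,1]^m$. With
$$N=\lceil\log|\mathcal N|+CJ\rceil=\varepsilon^{-o(1)},$$
the total failure probability is at most $\varepsilon^2$.

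Choose $C_0$ large enough to absorb the errors from the net, the grid and the variation of $\Phi_b$ within a leaf. Then (4) yields (1) for every $b\in\mathcal K_t^m$.

If $R_{b,\varepsilon}(\theta)=R>\varepsilon$, the leaf of $\theta$ begins a pair counted by $V_R$ for the net point of $b$. Hence
$$\int R_{b,\varepsilon}^2\,d\Pi\le\varepsilon^2+\sum_R\frac{R^2V_R}{n}\le\varepsilon^2+CN^2J\sum_RR^2\big(\varepsilon^d+(\varepsilon/R)^{m-d}\big)\le CN^2J^2\varepsilon^\kappa .$$
This is (2).

Finally, take $m=d+1$. By the Borel–Cantelli lemma, almost surely (2) holds for each $t$ and all sufficiently large $J$. Since $R_{b,0}\le R_{b,\varepsilon}$, we get $R_{b,0}=0$ almost everywhere for every $b\in\bigcup_t\mathcal K_t^{d+1}$. When $(e_l)$ is dense, every mechanism of rank greater than $d$ has such a $b$ in $\mathcal H^{d+1}$. ∎

### A.4 Proof of Theorem 3, upper bounds

*Part 1.* Fix a small $\eta>0$ and a dyadic $\varepsilon=2^{-J}\asymp B^{-1/d+\eta}$. Put $S=\lceil\varepsilon^{-d}\log^2B\rceil$ and $\Delta_z=|\Phi_b(\theta_z)-\Phi_b(\theta_0)|$. The following events all hold except with probability $O(\varepsilon^2+1/B)$.

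- Inequality (1) holds at $\varepsilon$, and (2) holds at $8\varepsilon$.
- We have $|\hat\varphi_0-\Phi_b(\theta_0)|\le\varepsilon$, and the sample mean in every test $j$ has error at most $2^{-j}$. This follows from Hoeffding's inequality, because $d\ge2$ and at most $B$ tests are run.
- Some $z\le S$ has $\Delta_z\le\varepsilon$. Indeed, a $\rho$-ball of radius $\varepsilon/L$ has mass at least $(\varepsilon/2L)^d$.
- For each $j\le J$, at most $C\omega(\varepsilon)S2^{-jd}$ of the first $S$ sources have $\Delta_z\le5\cdot2^{-j}$. This follows from (1) and Chernoff's bound, because $S2^{-jd}\ge\log^2B$.

On these events, a source with $\Delta_z\le\varepsilon$ passes tests $1,\dots,J$. A source that passes test $j\le J$ has $\Delta_z\le5\cdot2^{-j}$. The total cost of tests up to $J$ on the first $S$ sources is therefore at most
$$C\ell\,\omega(\varepsilon)S\sum_{j\le J}4^j2^{-jd}\le B^{1-d\eta+o(1)},$$
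which is below $B/2$ for large $B$.

No test beyond $J$ is run until some source has passed test $J$. So some source passes it within the budget, and hence so does $\hat z$. Thus $\Delta_{\hat z}\le5\varepsilon$, and
$$\|p_{\theta_{\hat z}}-p_{\theta_0}\|_1\le L\,R_{b,8\varepsilon}(\theta_0).$$
By (2), the expected square is at most $\varepsilon^{\kappa-o(1)}$. The failure events contribute $O(\varepsilon^2)$. Since $\eta$ was arbitrary, the claim follows.

*Part 2.* Take a dyadic $\varepsilon\asymp B^{-1/(d+2)+\eta}$ and define $S$ as above. Give $\varepsilon^{-2}\ell$ queries to the target and to each of the first $S$ sources. This fits the budget for large $B$. Return the source whose sample mean is nearest to the target's. Except with probability $O(1/B)$, all means are accurate to $\varepsilon$ and some source has $\Delta_z\le\varepsilon$. Then $\Delta_{\hat z}\le5\varepsilon$, and we conclude as before. ∎

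When $X$ is constant, the same rates hold for estimating the predictor itself. In Part 1, reserving half the budget for labels from $\hat z$ adds $O(1/B)$. In Part 2, the labels already collected add $\varepsilon^{2-o(1)}$. The lower bounds below therefore match.

### A.5 Proof of Theorem 3, lower bounds

**The instance.** Let $U=(W,Y)\in\{0,\dots,m\}\times\{0,1\}$, with $\lambda$ uniform, $q\equiv1$ and $\sigma=1/2$. Set
$$e_l=(m+1)1\{w=l\}\ \ (l\le m),\qquad e_{m+1}=2\cdot1\{y=1\},\qquad e_l=1\ \ (l>m+1).$$
The indicators $b_l=1\{w=l\}$, $l\le m$, give $b\in\mathcal K^m_{m+1}$.

Write $\xi_v\in[0,1]^{m+1}$ for the effects that matter, and put $\Xi(\theta)=\sum_j2^{-j}\xi_{\theta|j}$. The law $P_\theta$ is affine in $\Xi(\theta)$, and its cell probabilities are at least $1/(4m+4)$. Hence
$$\mathrm{KL}\le C|\Xi-\Xi'|^2$$
between the laws of one observation at $\Xi$ and at $\Xi'$.

The law of $W$ depends only on the first $m$ coordinates of $\Xi$. The predictor is a nonconstant affine function of the last coordinate. It suffices to bound the error in estimating that coordinate at $\theta_0$, when the first $m$ are revealed exactly.

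An adaptive learner touches at most $B$ sources. Unused sources are independent and identically distributed, so we may take these to be the first $B$. The second bound thus follows from the first. We treat the first and third together, writing $\mathcal T$ for the source data.

**Hidden effects.** Let $\varepsilon=2^{-J}\le1/16$ and $n=\varepsilon^{-d}$. Let $\mathcal G$ be generated by the source parameters, the effects at all levels other than $J$, and the digits of $\theta_0$ after position $J$. Given $\mathcal G$, the leaf $v=\theta_0|J$ is uniform, and
$$\Xi(\theta_0)=(\alpha_v,\gamma_v)+\varepsilon\xi_v,$$
where $\alpha_v\in[0,1]^m$ and $\gamma_v\in[0,1]$ are $\mathcal G$-measurable.

Put $\delta=2^{-m-2}$. We choose $\varepsilon$ and define *quiet* leaves as follows.

- With $S$ exact source laws, take $n\asymp S$ with $n\ge4S$. A leaf is quiet if it contains none of these sources.
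- With a passive allocation, take $B\varepsilon^{d+2}$ comparable to a sufficiently small constant. A leaf is quiet if its sources receive at most $4B/n$ queries in total.

In both cases, quietness depends only on the source parameters and has probability at least $3/4$.

For a quiet leaf $v$, changing $\xi_v$ changes the conditional law of $\mathcal T$ by at most $\delta$ in total variation. In the first case there is no change. In the second, the divergence is at most $CB\varepsilon^{d+2}$, and Pinsker's inequality applies. Consequently, given $\mathcal G$,
$$\mathrm{TV}\big(\mathrm{Law}(\xi_v,\mathcal T),\ \mathrm{Unif}[0,1]^{m+1}\otimes\mathrm{Law}(\mathcal T)\big)\le\delta.\tag{6}$$

**The bound $c\varepsilon^2$.** Suppose the target leaf is quiet. Under the product law in (6), the last coordinate of $\xi_v$ is independent of everything the learner observes. The error is therefore at least $\varepsilon/4$ with probability at least $1/2-\delta$.

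**The bound $c\varepsilon^{m-d}$.** Join two leaves $v,v'$ by an edge if their first digits differ and
$$|\alpha_v-\alpha_{v'}|\le\varepsilon/2,\qquad|\gamma_v-\gamma_{v'}|\ge1/8.$$
Let $\mathcal E$ be the edge set. It is independent of the source parameters.

Let $r_v$ be the probability of an error of at least $1/32$, given $\mathcal G$ and the target leaf $v$. Consider an edge with both ends quiet. The uniform laws on $\alpha_v+\varepsilon[0,1]^m$ and $\alpha_{v'}+\varepsilon[0,1]^m$ share mass at least $2^{-m}$. The possible values of the last coordinate under $v$ and $v'$ differ by at least $1/16$. So (6) gives
$$r_v+r_{v'}\ge2^{-m}-2\delta=2^{-m-1}.$$
Both ends of a given edge are quiet with probability at least $1/2$. By the Cauchy–Schwarz inequality,
$$\mathbb E\sum_vr_v\ \ge\ \mathbb E\sum_{\{v,v'\}\in\mathcal E}\frac{r_v+r_{v'}}{\deg v+\deg v'}\ \ge\ 2^{-m-2}\,\frac{(\mathbb E|\mathcal E|)^2}{\mathbb E\sum_v(\deg v)^2}.\tag{7}$$

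We first bound the numerator. For leaves with different first digits, $\alpha_v$ and $\alpha_{v'}$ are independent and identically distributed in $[0,1]^m$. They fall in the same cell of a grid of side $\varepsilon/2$ with probability at least $(\varepsilon/2)^m$. Independently, $|\gamma_v-\gamma_{v'}|\ge1/8$ with probability at least $1/2$, because the level-one term is uniform on an interval of length $1/2$. Hence $\mathbb E|\mathcal E|\ge cn^2\varepsilon^m$.

For the denominator, let $v'$ and $v''$ both have a first digit different from that of $v$. The argument for (3) gives $\Pr(|\alpha_v-\alpha_{v'}|\le\varepsilon/2)\le C\varepsilon^m$ and
$$\Pr\big(|\alpha_v-\alpha_{v''}|\le\varepsilon/2\ \big|\ \alpha_v,\alpha_{v'}\big)\le C\big(\varepsilon/\rho(v',v'')\big)^m.$$
The second bound is trivial when $\rho(v',v'')\le2\varepsilon$, and otherwise it uses an effect at a level less than $J$. Its sum over $v''$ is bounded, since $m>d$. Hence $\mathbb E\sum_v(\deg v)^2\le Cn^2\varepsilon^m$.

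By (7), an error of at least $1/32$ has probability at least $cn\varepsilon^m=c\varepsilon^{m-d}$.

Together, the two bounds give mean squared error at least $c\varepsilon^{\min\{2,m-d\}}$. Substituting $\varepsilon\asymp S^{-1/d}$ and $\varepsilon\asymp B^{-1/(d+2)}$ completes the proof. ∎
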